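\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newcommand{\Match}{\mathrm{Match}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{A short proof of robust ICP initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolpakov and Werman showed that the Iterative Closest Point (ICP) algorithm can be initialized by aligning the inertia ellipsoids of two unlabelled point clouds, and that this tolerates multiplicative noise, additive noise and extra points. This note gives a short self-contained proof of their result, with smaller constants. The idea is to give the noisy cloud the singular values of the clean one while keeping its axes. The error is then bounded linearly in the noise, and one use of Markov's inequality covers both noise models.
\end{abstract}

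\section{Introduction}

To register two point clouds is to find the rigid motion that carries one onto the other. For labelled points this is the orthogonal Procrustes problem \cite{kabsch}, whose stability is studied in \cite{ajp}. For unlabelled points the usual tool is ICP \cite{besl,chen}, which alternates between nearest neighbor matching and least squares, and which needs a good starting point.

Yang et al.\ \cite{yang} remove this need by a global search, and Jubran et al.\ \cite{jubran} give constant factor approximations. A cheap classical alternative is to align principal axes \cite{alpert}. Kurlin \cite{kurlin} studies the continuity of principal coordinates, taken up to sign, as isometry invariants. Kolpakov and Werman \cite{kw} combine the alignment with a search over signs in an algorithm called {\it E--Init}, and bound its error.

Their analysis rests on the difference between the noisy and the clean covariance matrix. This difference is quadratic in the noise, so each noise model gets its own fourth moment computation, and the multiplicative one also uses a matrix Chebyshev inequality \cite{aw}. They further use that aligning eigenvectors is optimal in the spectral and Frobenius norms, which amounts to the inequalities of Weyl \cite{weyl} and Hoffman--Wielandt \cite{hw}. The general bound for singular vectors of Yu, Wang and Samworth \cite{yws} passes through the same difference and the same two inequalities, and keeps the quadratic term.

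This note avoids that difference. We rescale the noisy cloud along its own axes until it has the singular values of the clean cloud, and compare those two clouds instead. Fourth moments, matrix concentration and the Hoffman--Wielandt inequality all drop out.

The ingredients are classical. The dimension count in Section~\ref{noise} is the standard proof of Weyl's inequalities. Replacing singular values is the way one finds a nearest matrix with prescribed singular values \cite{mirsky}. Eq.~\eqref{round} is the Davis--Kahan argument \cite{dk} as arranged in \cite{yws}. Each is proved where it is used, and no result of \cite{kw} is assumed.

\section{Main algorithm}

A cloud of $n$ points in $\mathbb{R}^d$ is a $d\times n$ matrix $X$. Its centered copy is $\overline X=XJ$, where $J=I_n-\frac1n\mathbf 1\mathbf 1^t$ is an orthogonal projection. Let $E_X=XX^t$, and let $\Lambda_X$ be the diagonal matrix of the eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_d(X)$ of $E_X$. The singular values of $X$ are $s_i(X)=\sqrt{\lambda_i(X)}$. A \emph{frame} of $X$ is any $W\in\mathrm O(d)$ with $E_X=W\Lambda_XW^t$. A \emph{symmetry} of $X$ is an orthogonal map that takes the set of its points onto itself. Let $\mathrm{Ref}(d)$ be the group of diagonal matrices with diagonal entries $\pm1$.

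The symbol $\|\cdot\|$ stands for either the spectral norm $\|\cdot\|_2$ or the Frobenius norm $\|\cdot\|_F$, the same one throughout a formula. In both cases $\|AB\|$ is at most $\|A\|\,\|B\|_2$ and at most $\|A\|_2\,\|B\|$.

\begin{algorithm}
\caption{{\it E--Init} \cite{kw}, on input $P'$, $Q'$}
\begin{algorithmic}
\State Choose frames $V$ of $\overline{P'}$ and $W$ of $\overline{Q'}$
\State Form the \emph{candidates} $U_D=WDV^t$, $D\in\mathrm{Ref}(d)$
\State Return a candidate minimizing $\Match(U_D\overline{P'},\overline{Q'})$
\end{algorithmic}
\end{algorithm}

The form of the nearest neighbor distance is left open in \cite{kw}. We take the ICP objective
$$\Match(X,Y)^2=\sum_{x\in X}\dist(x,Y)^2,$$
and treat other choices in Section~\ref{mod}.

Let $P\in\mathbb R^{d\times n}$ be centered and of rank $d$. Let $Q=OPS$, with $O\in\mathrm O(d)$ and $S$ a permutation matrix, so that $\Lambda_P=\Lambda_Q=:\Lambda$. For $X=P,Q$ the algorithm receives
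$$X'=[X,\Delta X]+Z_X,$$
where $\Delta X$ is a possibly empty block of extra points and $Z_X$ is noise. Translating or reordering the input has no effect. We measure the corruption of $X$ by
\begin{equation}\label{e}
e_X=4\,\|[X,\Delta X]\|\,\|Z_X\|_2+\|I_d\|\,\|E_{\Delta X}\|_2 .
\end{equation}

The following statement collects the conclusions of \cite[Sections III--VI]{kw}.

\begin{theorem}\label{main}
For every candidate $U$, the residual $R=E_P-U^tOE_PO^tU$ obeys the bounds 1--4.
\begin{enumerate}
\item Let $P'=P$ and let $Q'=Q\odot N$ be the entrywise product, where the $N_{ij}$ have mean $1$ and variance $\sigma^2$. With probability at least $1-\frac43\sigma$,
$$\|R\|_2\le\sqrt{12\,d\,\sigma}\;\|E_P\|_2 .$$
\item Let $P'=P$ and $Q'=Q+N$, where the $N_{ij}$ have mean $0$ and variance $\sigma^2$. With probability at least $1-\frac43nd\sigma$,
$$\|R\|_F\le\sqrt{12\,\sigma}\;\|P\|_F .$$
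\item With extra points and no noise,
$$\|R\|_2\le\|E_{\Delta P}\|_2+\|E_{\Delta Q}\|_2 .$$
\item In general, $\|R\|\le e_P+e_Q$.
\item Let the eigenvalues of $E_P$ be distinct, with smallest gap $\gamma$ (put $\gamma=\infty$ if $d=1$). There is $\tau>0$, depending only on $P$ and the numbers of extra points, with the following property. If $\|Z_X\|_2,\|\Delta X\|_2\le\tau$ for $X=P,Q$, then the output $U$ satisfies
$$\|U-OG\|_F\le\rho:=\frac{\sqrt2}{\gamma}\,(e_P+e_Q)$$
for a symmetry $G$ of $P$, with $e_P,e_Q$ taken in the Frobenius norm. If $P$ has distinct points and no nontrivial symmetry, then $G=I_d$ and nearest neighbors recover $S$. (A point of $P$ at the origin is excepted when $Q'$ has extra points.)
\end{enumerate}
\end{theorem}

In \cite{kw} the noise is independent and Gaussian, the failure probabilities in items 1 and 2 are $3\sigma$ and $3nd\sigma+o(\sigma)$, and the bound in item 1 has a further $o(\sigma)$ term. Item 3 has an extra factor $2$ there, and items 4 and 5 are qualitative.

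The proof deals with one cloud at a time. For $W\in\mathrm O(d)$ let
$$\delta(X,W)=\|W\Lambda_XW^t-E_X\|,$$
which vanishes exactly when $W$ is a frame of $X$. Conjugation by a candidate $U=WDV^t$ takes $V\Lambda V^t$ to $W\Lambda W^t$, and so
\begin{equation}\label{split}
\|R\|=\|UE_PU^t-E_Q\|\le\delta(P,V)+\delta(Q,W).
\end{equation}
The main estimate, proved in Sections~\ref{noise}--\ref{super}, is
\begin{equation}\label{key}
\delta(X,W)\le e_X\quad\text{for every frame $W$ of $\overline{X'}$.}
\end{equation}

\section{Correctness of the algorithm}\label{correct}

We first deduce item 5 from Eq.~\eqref{key}. For exact data that estimate is trivial and $\rho=0$, so the argument also shows that {\it E--Init} then returns $O$ up to a symmetry of $P$.

Let $X$ be $P$ or $Q$, let $F$ be a frame of $X$, and let $W\in\mathrm O(d)$. Put $T=F^tW$ and choose $D\in\mathrm{Ref}(d)$ with $D_{ii}T_{ii}=|T_{ii}|$. The matrix $F^t(W\Lambda W^t-E_X)W=T\Lambda-\Lambda T$ has entries $(\lambda_j-\lambda_i)T_{ij}$. Hence, with $\delta$ in the Frobenius norm,
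\begin{multline}\label{round}
\|W-FD\|_F^2=2\sum_i(1-|T_{ii}|)\le2\sum_i(1-T_{ii}^2)\\
=2\sum_{i\ne j}T_{ij}^2\le\frac{2}{\gamma^2}\,\delta(X,W)^2 .
\end{multline}

Fix a frame $F$ of $P$. Then $OF$ is a frame of $Q$. Changing the signs of columns of $V$ and $W$ only reorders the candidates. By Eq.~\eqref{key} and Eq.~\eqref{round} we may therefore assume that $\|V-F\|_F+\|W-OF\|_F\le\rho$. Consequently
\begin{equation}\label{near}
\|U_D-OG_D\|_F\le\rho,\qquad G_D:=FDF^t,
\end{equation}
for every $D$.

Now let the noise and the extra points tend to $0$, with the numbers of points fixed. Then $\rho\to0$, $\overline{P'}\to[P,0]$ and $\overline{Q'}\to Q_0:=[Q,0]$, where the zero blocks may be empty. By continuity, the squared cost of $U_D$ tends to
$$c+\sum_{p\in P}\dist(OG_D\,p,\,Q_0)^2 .$$
Here $c$ is the contribution of the zero block of $[P,0]$, and does not depend on $D$.

The sum vanishes for $D=I_d$. Whenever it vanishes, $G_D$ maps the finite set of nonzero points of $P$ injectively into itself, so $G_D$ is a symmetry. There are finitely many $D$. Thus, below some threshold $\tau$, every $U_D$ for which $G_D$ is not a symmetry costs more than $U_{I_d}$. The threshold does not depend on $O$ or $S$, since the cost is invariant under relabelling and under a common orthogonal map. Eq.~\eqref{near} now gives the bound in item 5.

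If $P$ has no nontrivial symmetry, then $U\overline{P'}\to[OP,0]$. A point that occurs only once in $Q_0$ is eventually the unique nearest neighbor of its partner. After decreasing $\tau$, this gives the claim about $S$.

\section{Robustness to noise}\label{noise}

Let $X,Y$ be clouds in $\mathbb R^d$. The span of the first $i$ columns of a frame of $X$ and the span of the last $d-i+1$ columns of a frame of $Y$ share a unit vector $u$. For this vector, $s_i(X)\le|X^tu|$ and $|Y^tu|\le s_i(Y)$. We obtain Weyl's inequalities
\begin{align}
s_i(X)-s_i(Y)&\le\|X-Y\|_2,\label{w1}\\
\lambda_i(X)-\lambda_i(Y)&\le\max_{|u|=1}u^t(E_X-E_Y)u,\label{w2}
\end{align}
the first for clouds of equal cardinality.

Now let $X,Y$ have the same number of points, at least $d$, and let $W$ be a frame of $Y$. The rows of $W^tY$ are orthogonal and have lengths $s_i(Y)$, so $Y=W\Lambda_Y^{1/2}K$ with $KK^t=I_d$. Consider the rescaled cloud
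$$C=W\Lambda_X^{1/2}K .$$
It satisfies $CC^t=W\Lambda_XW^t$ and $\|C\|=\|X\|$. By Eq.~\eqref{w1} we have $\|C-Y\|_2\le\|Y-X\|_2$, and so $\|C-X\|_2\le2\|Y-X\|_2$. Therefore
\begin{multline}\label{linear}
\delta(X,W)=\|C(C-X)^t+(C-X)X^t\|\\
\le4\,\|X\|\,\|Y-X\|_2 .
\end{multline}
This holds for noise of any size and has no quadratic term.

Suppose that $P'=P$ and $Q'=Q+Z$. Then $\delta(P,V)=0$ and $\overline{Q'}-Q=ZJ$, so Eq.~\eqref{split} and Eq.~\eqref{linear} give $\|R\|\le4\|P\|\,\|Z\|_F$. By Markov's inequality, for every $t>0$,
\begin{equation}\label{markov}
\mathbb P\bigl(\|R\|>t\,\|P\|\bigr)\le\frac{16\,\mathbb E\|Z\|_F^2}{t^2}.
\end{equation}

\subsection{Multiplicative noise}

Here $Z_{ij}=Q_{ij}(N_{ij}-1)$, so
$$\mathbb E\|Z\|_F^2=\sigma^2\|Q\|_F^2\le d\,\sigma^2\|P\|_2^2 .$$
Use Eq.~\eqref{markov} in the spectral norm with $t=\sqrt{12d\sigma}\,\|P\|_2$. Its right side is at most $\frac43\sigma$. Since $\|P\|_2^2=\|E_P\|_2$, item 1 follows.

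\subsection{Additive noise}

Here $\mathbb E\|Z\|_F^2=nd\sigma^2$. Use Eq.~\eqref{markov} in the Frobenius norm with $t=\sqrt{12\sigma}$. Its right side is $\frac43nd\sigma$, which proves item 2.

In both models $\|Z\|_2\le\sqrt\sigma$ with probability $1-O(\sigma)$, again by Markov's inequality. On this event, for $P$ with simple spectrum and no nontrivial symmetry and for $\sigma\le\tau^2$, item 5 gives $\|U-O\|_F\le4\sqrt{2\sigma}\,\|P\|_F/\gamma$.

\section{Number of points discrepancy}\label{extra}

Let $X$ be centered with $n$ points, let $\Delta X$ have $l$ points, and put $Y=\overline{[X,\Delta X]}$. Since $X\mathbf 1=0$,
$$E_Y-E_X=\Delta X\Bigl(I_l-\frac{\mathbf 1\mathbf 1^t}{n+l}\Bigr)(\Delta X)^t .$$
The middle factor has its eigenvalues in $[0,1]$. So $E_Y-E_X$ has its eigenvalues in $[0,a]$, where $a=\|E_{\Delta X}\|_2$. By Eq.~\eqref{w2}, applied in both orders, the same is true of $\Lambda_Y-\Lambda_X$.

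For any $W\in\mathrm O(d)$, the symmetric matrix
$$(E_Y-E_X)-W(\Lambda_Y-\Lambda_X)W^t$$
thus has its eigenvalues in $[-a,a]$. Adding it to $W\Lambda_YW^t-E_Y$ gives $W\Lambda_XW^t-E_X$, so
\begin{equation}\label{points}
\delta(X,W)\le\delta(Y,W)+\|I_d\|\,\|E_{\Delta X}\|_2 .
\end{equation}
Without noise the algorithm uses a frame $W$ of $Y$, and $\delta(Y,W)=0$. Eq.~\eqref{split} then proves item 3.

In particular, assume as in \cite{kw} that $\|E_{\Delta X}\|_F\le\frac{\varepsilon}{4\sqrt d}\|E_X\|_F$ for $X=P,Q$. Since $\|E_X\|_F\le\sqrt d\,\|E_X\|_2$, we get $\|R\|_2\le\frac\varepsilon2\|E_P\|_2$. For small $\varepsilon$ item 5 applies. The pairs that it matches correctly then determine $O$ exactly, because the nonzero points of $P$ are centered and span $\mathbb R^d$.

\section{Superposition of errors}\label{super}

Keep $Y$ as above, and let $W$ be a frame of $\overline{X'}=Y+Z_XJ$. Eq.~\eqref{linear} gives
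$$\delta(Y,W)\le4\,\|Y\|\,\|Z_XJ\|_2\le4\,\|[X,\Delta X]\|\,\|Z_X\|_2 .$$
Substituting this into Eq.~\eqref{points} proves Eq.~\eqref{key}, and Eq.~\eqref{split} gives item 4. When both kinds of noise are present, $Z_X$ is their sum. The proof of Theorem~\ref{main} is complete.

\section{Possible modifications}\label{mod}

Items 1--4 hold for every candidate, so they do not depend on $\Match$. The proof of item 5 works for any cost $\sum_x\phi(\dist(x,Y))$ with $\phi\ge0$ continuous and vanishing only at $0$. If $P'$ has no extra points, it also works for the largest nearest neighbor distance. It is unchanged if $\mathrm{Ref}(d)$ is enlarged to the group of signed permutations, as suggested in \cite{kw}.

Our symmetries are those of the underlying set, which for distinct points agrees with \cite{kw}. For repeated points this convention is forced. The cloud $-2,-1,1,2$ on the line, with multiplicities $1,3,1,2$, is centered, and nearest neighbor distances cannot tell it from its mirror image.

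The estimates in \cite{kw} are made without recentering the corrupted clouds. That version is covered too. Omit $J$ and use $E_Y-E_X=E_{\Delta X}$ in Section~\ref{extra}. Then $P$ need not be centered in Theorem~\ref{main}.

Finally, the threshold $\tau$ can be replaced by an explicit condition. Put $f(U)=\Match(U\overline{P'},\overline{Q'})$. The triangle inequality gives $|f(U)-f(\tilde U)|\le\|P'\|_2\|U-\tilde U\|_F$. By Eq.~\eqref{near}, the output is within $\rho$ of $O$ whenever $f(OG_D)>f(O)+2\rho\|P'\|_2$ for all $D\ne I_d$.

\section{Conclusion}

The robustness of {\it E--Init} follows from one deterministic estimate, Eq.~\eqref{key}, which says that a frame of the corrupted cloud is almost a frame of the clean one. Its proof needs only a dimension count and a rescaling of the cloud along its axes. The probabilistic bounds use only the second moment of the noise, so they require neither independence nor normality. For numerical experiments we refer to \cite{kw}.

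\begin{thebibliography}{15}

\bibitem{kabsch}
W.~Kabsch, ``A solution for the best rotation to relate two sets of vectors,'' \emph{Acta Cryst. A}, vol.~32, pp.~922--923, 1976.

\bibitem{ajp}
E.~Arias-Castro, A.~Javanmard, and B.~Pelletier, ``Perturbation bounds for Procrustes, classical scaling, and trilateration, with applications to manifold learning,'' arXiv:1810.09569, 2018.

\bibitem{besl}
P.~Besl and N.~D. McKay, ``A method for registration of 3-D shapes,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~14, pp.~239--256, 1992.

\bibitem{chen}
Y.~Chen and G.~Medioni, ``Object modeling by registration of multiple range images,'' in \emph{Proc. IEEE ICRA}, 1991, pp.~2724--2729.

\bibitem{yang}
J.~Yang, H.~Li, D.~Campbell, and Y.~Jia, ``Go-ICP: A globally optimal solution to 3D ICP point-set registration,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~38, pp.~2241--2254, 2016.

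\bibitem{jubran}
I.~Jubran, A.~Maalouf, R.~Kimmel, and D.~Feldman, ``Provably approximated point cloud registration,'' in \emph{Proc. ICCV}, 2021.

\bibitem{alpert}
N.~M. Alpert, J.~F. Bradshaw, D.~Kennedy, and J.~A. Correia, ``The principal axes transformation: a method for image registration,'' \emph{J. Nucl. Med.}, vol.~31, pp.~1717--1722, 1990.

\bibitem{kurlin}
V.~Kurlin, ``Polynomial-time algorithms for continuous metrics on atomic clouds of unordered points,'' arXiv:2207.08502.

\bibitem{kw}
A.~Kolpakov and M.~Werman, ``An approach to robust ICP initialization,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~45, no.~10, pp.~12685--12691, 2023; arXiv:2212.05332.

\bibitem{aw}
R.~Ahlswede and A.~Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, pp.~569--579, 2002.

\bibitem{weyl}
H.~Weyl, ``Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen,'' \emph{Math. Ann.}, vol.~71, pp.~441--479, 1912.

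\bibitem{hw}
A.~J. Hoffman and H.~W. Wielandt, ``The variation of the spectrum of a normal matrix,'' \emph{Duke Math. J.}, vol.~20, pp.~37--39, 1953.

\bibitem{yws}
Y.~Yu, T.~Wang, and R.~J. Samworth, ``A useful variant of the Davis--Kahan theorem for statisticians,'' \emph{Biometrika}, vol.~102, pp.~315--323, 2015; arXiv:1405.0680.

\bibitem{mirsky}
L.~Mirsky, ``Symmetric gauge functions and unitarily invariant norms,'' \emph{Quart. J. Math.}, vol.~11, pp.~50--59, 1960.

\bibitem{dk}
C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, pp.~1--46, 1970.

\end{thebibliography}

\end{document}
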